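# Resource Allocation over Rival Coalitions: Consensus-Based Equilibrium Seeking Has a Size-Independent Step Size Exactly on Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Wen, Lv, Yang and Chen proposed two algorithms that steer rival coalitions to the Nash equilibrium (NE) of a resource allocation game while keeping every budget balanced. On a bounded-degree network of $n$ agents, their guarantees need a step size of order at most $n^{-3}$. This paper asks whether the step size must depend on $n$ at all when each agent interacts only with nearby agents. For both algorithms, and for every family of bounded-degree networks closed under taking connected induced subgraphs, the answer is decided by the recurrence of random walk. If the family is recurrent, as planar grids are, one step size gives linear convergence on networks of every size. If it is transient, as cubic grids and binary trees are, the largest safe step size has order $\mu/(\ell^2n)$ once the condition number $\ell/\mu$ exceeds a constant. Better connectivity can therefore slow the allocation down: the best worst-case time constant of the first algorithm is $\Theta(n^2)$ on the two-dimensional torus and $\Theta(n^{7/3})$ on the three-dimensional torus.

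**Index Terms.** Distributed resource allocation, multi-coalition game, NE seeking, scalability, random walk.

## I. Introduction

A single coalition that divides a budget by exchanging marginal costs can choose its step size from local degrees and curvatures, however many members it has [2]. Zhou et al. [1] studied several coalitions whose costs depend on one another's allocations. Their algorithms preserve each budget at every iteration, and each agent estimates the other allocations by leader-following consensus. Their admissible step sizes shrink with the total number of agents, including agents that have no influence on anyone's cost.

It is natural to ask whether this dependence is real. If two firms compete in one town, must they slow down because unrelated firms join the network far away? The question matters particularly in [1], where resource moves through the *square* of a Laplacian. This motion can be much slower than the estimator, and every factor lost in the step size is then lost in the running time.

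The existing analyses of this estimator make the decisions slow relative to it. Ye and Hu [3] use a sufficiently small gain, and the explicit conditions of [1] and [4] involve the estimator's Lyapunov matrix or contraction factor. For a different consensus scheme, [5] gives conditions in terms of algebraic connectivity. Sparse interactions are exploited in [6], [7] by redesigning which agent estimates what.

Tegling, Middleton and Seron [8] observed that the slowest mode of leader-following consensus decays at rate $O(1/n)$ on every bounded-degree network. Separation from that mode therefore cannot justify a step size above $O(1/n)$. Other limits to the scalability of consensus appear in [9], [10], where higher connectivity or higher dimension helps.

This paper shows that the slowest mode is not what decides stability. The contributions are as follows.

(i) For nonlinear games with interactions of bounded range, both algorithms of [1] converge linearly with a step size independent of $n$ on every recurrent family of networks.

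(ii) On every other family closed under connected induced subgraphs, the largest safe step size is $\Theta(1/n)$ when the condition number is large enough. No intermediate order occurs. Two rival pairs of agents, surrounded by bystanders, suffice for divergence.

(iii) On tori, the optimal worst-case time constant of the first algorithm is determined up to constant factors. It is not monotone in the dimension.

The tools borrowed from elsewhere are the potential theory of random walks [11], the divisible sandpile of Levine and Peres [12], and passivity and small-gain arguments [13].

Section II states the problem. Sections III and IV treat the special and general cases of the game. Section V works out the tori, and Section VI concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_S$ is the indicator of a set or vertex $S$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $\Delta,h,r$ below and, in statements about a transient family, on that family. We write $A\asymp B$ if $cB\le A\le CB$. Constants $C'$ may depend on the network, the game and the step size, but not on the initial state or the time horizon.

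## II. Problem Statement

### A. Game Formulation

The agents are the $n\ge2$ vertices of an undirected graph $\mathcal G$. They are partitioned into coalitions $\mathcal V_1,\dots,\mathcal V_N$, which induce subgraphs $\mathcal G_i$. Agent $p$ holds $x_p\in\mathbb R$ and has cost $f_p(x)$. With $\mathbf x_i=(x_p)_{p\in\mathcal V_i}$, coalition $i$ solves

$$\min_{\mathbf x_i}\ \sum_{p\in\mathcal V_i}f_p(x)\qquad\text{subject to}\qquad \mathbf 1^T\mathbf x_i=R_i .$$

Following [1], we call this the *general case*. In the *special case*, $f_p$ does not depend on the other members of $p$'s coalition. For $p\in\mathcal V_i$, put $Q_p=\partial f_p/\partial\mathbf x_i$, with components $Q_p^l$. The pseudo-gradient $\mathcal P$ has components $\mathcal P_l=\sum_{p\in\mathcal V_i}Q_p^l$ for $l\in\mathcal V_i$.

**Assumption 1.** Each $f_p$ is convex with Lipschitz gradient, and each $Q_p$ is $\ell$-Lipschitz.

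**Assumption 2.** $(x-y)^T(\mathcal P(x)-\mathcal P(y))\ge\mu\|x-y\|^2$ for all $x,y$, where $\mu>0$.

**Assumption 3.** $\mathcal G$ and all $\mathcal G_i$ are connected, and all degrees are at most $\Delta$.

**Assumption 4.** For an integer $r\ge1$, the cost of each $p\in\mathcal V_i$ depends only on members of $\mathcal V_i$ within distance $r$ of $p$ in $\mathcal G_i$, and on other agents within distance $r$ of $p$ in $\mathcal G$.

The degree bound and Assumption 4 are the only additions to the hypotheses of [1] on the game and the graph. We take $\kappa=\ell/\mu\ge1$.

### B. Network Topology and the Associated Matrices

Let $\mathcal L$ and $L_i$ be the Laplacians of $\mathcal G$ and $\mathcal G_i$, and put $\hat L=\operatorname{diag}\{L_1,\dots,L_N\}$. The unique NE $x^*$ is the feasible point with $\hat L\mathcal P(x^*)=0$. Let $\mathcal N_q$ be the set of neighbors of $q$. Fix $h\ge2\Delta+1$ and define

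$$A_q=\mathcal L+\operatorname{diag}(\mathbf 1_{\mathcal N_q}),\qquad M_q=I-A_q/h,\qquad W_i=I-L_i/h .$$

Thus every link has weight $1/h$, which is an admissible choice in [1]. The matrices $M_q$ and $W_i$ are symmetric and entrywise nonnegative, with spectra in $[0,1)$ and $[0,1]$ respectively.

Write $\mathcal D(\phi)=\phi^T\mathcal L\phi$ and

$$\operatorname{cap}_m(\mathcal G,q)=\min\{\mathcal D(\phi):\ \phi_q=1,\ |\operatorname{supp}\phi|\le m\}.$$

This quantity is nonincreasing in $m$.

**Definition 1.** A *family* $\mathfrak F$ is a set of finite connected graphs of degree at most $\Delta$ that is closed under taking connected induced subgraphs. It is *recurrent* if

$$\lim_{m\to\infty}\ \sup_{\mathcal G\in\mathfrak F,\ q}\ \operatorname{cap}_m(\mathcal G,q)=0,$$

and *transient* otherwise.

Random walk on an infinite connected graph is recurrent exactly when finitely supported functions with $\phi_q=1$ can have arbitrarily small energy [11, Ch. 2]. Hence the finite connected induced subgraphs of an infinite vertex-transitive graph form a recurrent family exactly when that graph is recurrent. The lattices $\mathbb Z$ and $\mathbb Z^2$ give recurrent families. The lattices $\mathbb Z^d$ with $d\ge3$, and the 3-regular tree, give transient ones.

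### C. Algorithms and Objective

Agent $p$ keeps an estimate $\xi_p=(\xi_p^q)_q$ of $x$. With $\xi^q=(\xi_p^q)_p$, both algorithms of [1] use

$$x(k)=x(0)-\hat L\eta(k),\qquad \xi^q(k+1)=M_q\xi^q(k)+h^{-1}\mathbf 1_{\mathcal N_q}x_q(k),\tag{1}$$

where $x(0)$ is feasible and $\eta(0)=0$. *Algorithm A*, for the special case, sets

$$\eta(k+1)=\eta(k)+\alpha\hat L\big(Q_p^p(\xi_p(k))\big)_p .\tag{2}$$

*Algorithm B*, for the general case, sets for $p,l\in\mathcal V_i$

$$\begin{aligned}\eta_p(k+1)&=\eta_p(k)+\beta\sum_{l\in\mathcal V_i}(L_i)_{pl}\psi_p^l(k),\\ \psi^l(k+1)&=W_i\psi^l(k)+Q^l(k+1)-Q^l(k),\end{aligned}\tag{3}$$

where $Q^l(k)=(Q_p^l(\xi_p(k)))_{p\in\mathcal V_i}$ and $\psi^l(0)=Q^l(0)$.

Fix $\mathfrak F,\mu,\ell,r$. A step size is *safe up to size $n$* if $x(k)\to x^*$ for every network in $\mathfrak F$ with at most $n$ agents, every admissible partition and game, and every initial state. The objective is to determine the suprema $\alpha^*(n)$ and $\beta^*(n)$ of the safe step sizes.

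The estimator acts as a random delay. Start a walk at $p$ that crosses each incident edge with probability $1/h$, is killed with probability $1/h$ whenever it is in $\mathcal N_q$, and otherwise stays put. Its lifetime $\tau_{pq}\ge1$ satisfies $\mathbb P(\tau_{pq}>k)=(M_q^k\mathbf 1)_p$. Put

$$t_*=\max_{p,q}\mathbb E\tau_{pq},\qquad \vartheta(\sigma)=\max_{\operatorname{dist}(p,q)\le r}\mathbb E\min\{1,\sigma\tau_{pq}\},\qquad H_{pq}(z)=\mathbb Ez^{-\tau_{pq}} .$$

Since $A_q\mathbf 1=\mathbf 1_{\mathcal N_q}$, the vector $H_{\cdot q}(z)$ solves

$$\big(h(z-1)I+A_q\big)H_{\cdot q}(z)=A_q\mathbf 1 .\tag{4}$$

**Lemma 1.** Let $D=\operatorname{dist}(p,q)+2$. Then

$$\xi_p^q(k)=\mathbb E[x_q(k-\tau_{pq});\,\tau_{pq}\le k]+(M_q^k\xi^q(0))_p,\tag{5}$$

$$\phi_p^2\le D\,\phi^TA_q\phi\quad\text{for all }\phi,\tag{6}$$

$$\mathbb E\tau_{pq}\le hDn,\qquad \mathbb E\tau_{pq}^2\le2h^2D\,\mathbf 1^TA_q^{-1}\mathbf 1 .\tag{7}$$

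If $\operatorname{dist}(p,q)\le r$, then $\mathbb E\tau_{pq}\ge cn$. If $\gamma=1+\varepsilon$ with $0\le\varepsilon\le1/(2t_*)$, then

$$\sum_{k\ge0}\gamma^k\mathbb P(\tau_{pq}>k)\le2t_*,\qquad \mathbb E\gamma^{\tau_{pq}}\le1+2\varepsilon t_* .\tag{8}$$

*Proof.* Iterating (1) gives (5). Cauchy–Schwarz along a shortest path from $p$ to $\mathcal N_q$ gives (6), so $(A_q^{-1})_{pp}\le D$.

The number $h(A_q^{-1})_{vp}$ is the expected number of visits to $p$ from $v$, which is largest for $v=p$. By symmetry, all entries in row $p$ of $A_q^{-1}$ lie in $[0,D]$. Now (7) follows from $\mathbb E\tau_{pq}=h(A_q^{-1}\mathbf 1)_p$ and $\mathbb E\tau_{pq}^2\le2h^2(A_q^{-2}\mathbf 1)_p$.

The nonnegative vector $t=A_q^{-1}\mathbf 1$ satisfies $\mathbf 1_{\mathcal N_q}^Tt=n$. Also $A_qt\ge0$, so $(\Delta+1)t_v\ge t_w$ for adjacent $v,w$. This gives the lower bound.

Finally, $B=(I-M_q)^{-1}$ has $\|B\|_\infty\le t_*$. Hence $\gamma M_q$ has spectral radius below one, and $(I-\gamma M_q)^{-1}=(I-\varepsilon BM_q)^{-1}B$ has $\infty$-norm at most $2t_*$. This proves (8), because $\gamma^t-1=\varepsilon\sum_{k<t}\gamma^k$. ∎

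## III. The Step Size in the Special Case

### A. Main Result

**Theorem 1.** Consider Algorithm A in the special case, under Assumptions 1–4.

1. On every network, it converges linearly to $x^*$ if $0<\alpha\le c\mu/(\ell^2n)$.
2. If $\mathfrak F$ is recurrent, there is $\sigma_0>0$, depending only on $\mathfrak F,h,r,\kappa$, such that it converges linearly on every network in $\mathfrak F$ if $0<\alpha\le\sigma_0/\ell$.
3. If $\mathfrak F$ is transient, there are constants $\kappa_0,C$ with the following property. For $\kappa\ge\kappa_0$ and every $\alpha>0$, some network in $\mathfrak F$ with at most $C(1+\mu/(\alpha\ell^2))$ agents carries a quadratic game with an unbounded trajectory $x(k)$. This holds with exact initial estimates $\xi_p(0)=x(0)$.

In particular, $\inf_n\alpha^*(n)>0$ for every $\kappa$ if and only if $\mathfrak F$ is recurrent. If $\mathfrak F$ is transient, then $\alpha^*(n)\asymp\mu/(\ell^2n)$ for $\kappa\ge\kappa_0$ and $n\ge2C$.

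**Remark 1.** By Lemma 1, the mean delay between nearby agents has order $n$ on every network. In a recurrent family, this mean comes from rare long excursions, which corrupt only a small fraction of each estimate. A transient family contains networks in which a fixed fraction of the estimate is of order $n$ iterations old. The truncated mean $\vartheta$ separates these situations.

### B. Convergence Analysis

Put $\tilde x=x-x^*$, $\delta x(k)=x(k+1)-x(k)$, and

$$e=(\xi_p^q-x_q)_{\operatorname{dist}(p,q)\le r},\qquad \tilde Q_p=Q_p(\xi_p)-Q_p(x^*),\qquad g_l=\sum_{p\in\mathcal V_i}\tilde Q_p^l\quad(l\in\mathcal V_i).$$

Balls of radius $r$ have at most $(\Delta+1)^r$ vertices, so the assumptions give

$$\|\tilde Q\|+\|g\|\le C\ell(\|\tilde x\|+\|e\|),\qquad \tilde x^Tg\ge\mu\|\tilde x\|^2-C\ell\|\tilde x\|\|e\| .\tag{9}$$

For a horizon $K$ and a sequence $y$, write $\|y\|_\gamma^2=\sum_{k=0}^K\gamma^{2k}\|y(k)\|^2$. Set $X=\|\tilde x\|_\gamma$ and $E=\|e\|_\gamma$. Let $Z$ be the initial distance of the state $(x,\xi)$ from its equilibrium value. For Algorithm B, the state also includes $\psi$.

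The next three lemmas are proved in Appendices A–C.

**Lemma 2.** For either algorithm, every $\sigma>0$, and $\gamma$ as in (8),

$$E\le C\big(\vartheta(\sigma)+\varepsilon t_*\big)X+C\,\frac{\vartheta(\sigma)}{\sigma}\,\|\delta x\|_\gamma+C'Z .$$

**Lemma 3.** Let $\lambda$ be the smallest nonzero eigenvalue of $\hat L$. There is $c>0$ such that, if $\vartheta(\alpha\ell)\le c/\kappa$, Algorithm A satisfies

$$\|\tilde x(k)\|\le C'Z(1+\varepsilon)^{-k},\qquad \varepsilon=\min\Big\{\frac{c}{\kappa t_*},\ \frac{\alpha\mu\lambda^2}{2}\Big\}.$$

If $\hat L=0$, then $x(k)=x^*$ for all $k$.

**Lemma 4.** For all $m\ge1$ and $\sigma>0$,

$$\vartheta(\sigma)^2\le4(r+2)\Big(2\max_q\operatorname{cap}_m(\mathcal G,q)+h\sigma m\Big).$$

**Proof of Theorem 1, parts 1 and 2.** By (7), $\vartheta(\sigma)\le h(r+2)n\sigma$, so Lemma 3 gives part 1. If $\mathfrak F$ is recurrent, choose first $m$ large and then $\sigma_0$ small in Lemma 4. Then $\vartheta(\sigma)\le c/\kappa$ on all of $\mathfrak F$ for $\sigma\le\sigma_0$, and Lemma 3 gives part 2. ∎

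### C. Divergence Analysis

Transience first has to be converted into finite networks of a prescribed size.

**Lemma 5.** Let $\mathfrak F$ be transient. For every integer $m\ge2$, there are a network in $\mathfrak F$ with $m\le n\le(\Delta+1)m$ agents and a vertex $o$ such that $\mathbb E\tau_{pq}^2\le Cm^2$ for all $p,q$ within distance $r+2$ of $o$.

The proof is in Appendix D.

The divergent games use coalitions of two agents. In such a coalition $\{p,p'\}$, we have $\tilde x_{p'}=-\tilde x_p$ and $L_i^2=2L_i$, so

$$\delta x_p=-2\alpha(g_p-g_{p'}).\tag{10}$$

Consider several pairs whose costs are quadratic and involve no agent outside these pairs. Let $y$ collect $\tilde x_p$ for one member of each pair. With exact initial estimates, (5) and (10) give

$$y(k+1)=y(k)-2\alpha\sum_{t\ge1}J_t\,y(\max\{k-t,0\})$$

for absolutely summable matrices $J_t$. Put $J(z)=\sum_tJ_tz^{-t}$.

**Lemma 6.** If $J(1)$ is invertible and $(z-1)I+2\alpha J(z)$ is singular at some $|z|>1$, then $y(k)$ is unbounded for some $y(0)$.

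**Lemma 7.** Let two disjoint edges $\{a,a'\}$ and $\{b,b'\}$ be coalitions. For $\theta>0$, take

$$f_a=\frac{(\mu x_a+\theta x_b)^2}{2\mu},\qquad f_b=\frac{(\mu x_b-\theta x_a)^2}{2\mu},\qquad f_p=\frac\mu2x_p^2\quad(p\ne a,b).\tag{11}$$

Let $\tau$ be the sum of independent copies of $\tau_{ab}$ and $\tau_{ba}$. Put $\Gamma=\mathbb E\tau^2/(\mathbb E\tau)^2$ and $\rho=2\alpha\theta\,\mathbb E\tau$. If

$$100\mu/\theta\le\rho\le1/(20\Gamma),$$

then Algorithm A has an unbounded trajectory with exact initial estimates.

Both lemmas are proved in Appendix E.

**Proof of Theorem 1, part 3.** Let $m\ge m_0=(\Delta+1)^{r+2}$. The network of Lemma 5 contains a shortest path $v_0=o,v_1,\dots,v_{r+2}$. Put

$$a'=v_0,\qquad a=v_1,\qquad b=v_{r+1},\qquad b'=v_{r+2},$$

and let the components of the remaining graph be the other coalitions. Take the game (11) with $\theta=\ell/2$. The Jacobian of its pseudo-gradient is $\mu I$ plus a skew-symmetric matrix, and Assumptions 1–4 hold for $\kappa\ge2$.

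By Lemmas 1 and 5, there are constants with $c_1m\le\mathbb E\tau\le C_1m$ and $\Gamma\le C_1$. Choose

$$m=m_0+\Big\lceil\frac{200\mu}{c_1\alpha\ell^2}\Big\rceil .$$

Then

$$\frac{100\mu}{\theta}\le\rho\le C_1(m_0+1)\alpha\ell+\frac{200C_1}{c_1\kappa}.$$

Hence Lemma 7 applies whenever $\alpha\ell\le c_2$ and $\kappa\ge\kappa_1$, for suitable constants $c_2\le1$ and $\kappa_1\ge2$.

If $c_2<\alpha\ell\le h^2$, use the same construction with the smaller Lipschitz constant $c_2/\alpha\ge c_2\ell/h^2$. This is possible for $\kappa\ge\kappa_0=h^2\kappa_1/c_2$.

If $\alpha\ell>h^2$, take a single edge $\{a,a'\}$ as the whole network and the only coalition, with $f_p=\ell x_p^2/2$. By (4), $J(z)=2\ell/(h^2\det(zI-M_a))$. The monic cubic

$$(z-1)\det(zI-M_a)+4\alpha\ell/h^2$$

has constant term greater than $3$, and therefore has a root with $|z|>1$. Lemma 6 completes the proof. ∎

**Remark 2.** In (11), only two agents compete, and their costs do not involve the rest of the network. The bystanders cause divergence solely by taking part in the estimator. For $r\ge2$, the proof of Lemma 7 is unchanged if each agent evaluates its gradient using the true allocations of itself and its neighbors.

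## IV. The Step Size in the General Case

### A. Main Result

Algorithm B adds a second consensus process, which also has arbitrarily slow modes in large coalitions. It does not change the answer.

**Theorem 2.** All statements of Theorem 1 hold for Algorithm B in the general case, with $\beta$ in place of $\alpha$.

### B. Error System and Convergence Analysis

The tracker is split into a passive part and a remainder whose gain does not depend on the size of the coalition.

**Lemma 8.** Let $W=W_i$ and $p,u\in\mathcal V_i$.

1. If $y(k)=\zeta+\sum_{t=0}^k(W^{k-t})_{pp}\,b(t)$ for a real sequence $b$, then $\sum_{k=0}^Kb(k)y(k)\ge-|\mathcal V_i|\zeta^2/2$.
2. If $u$ is within distance $r+1$ of $p$ in $\mathcal G_i$, convolution with $\big((W^t)_{pp}-(W^t)_{pu}\big)_{t\ge0}$ has norm at most $12h^{r+1}$ on square-summable sequences.
3. $\|(z-1)(zI-W)^{-1}\|\le2$ for $|z|=1$, $z\ne1$.

The proof is in Appendix F.

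**Proof of Theorem 2.** The update (3) preserves $\mathbf 1^T\psi^l=\mathbf 1^TQ^l$. In a coalition $\{p,p'\}$, it therefore gives

$$\delta x_p=-\beta\big(\mathbf 1^T\psi^p-\mathbf 1^T\psi^{p'}\big)=-\beta(g_p-g_{p'}).$$

This is (10) with $\alpha=\beta/2$, so part 3 follows from the same examples.

For parts 1 and 2, it suffices to prove linear convergence when $\vartheta(\sigma)\le c/\kappa$, where $\sigma=\beta\ell$. Since $\tau_{pq}\ge1$, we then have $\sigma\le\vartheta(\sigma)$. Take $\gamma=1$. We allow any initial state with $x(0)$ feasible and $\mathbf 1^T\psi^l(0)=\mathbf 1^TQ^l(0)$ for all $l$. This set of states is invariant.

Let $\tilde\psi^l=\psi^l-\mathbf 1\,\mathcal P_l(x^*)/|\mathcal V_i|$. Because $\hat L\mathcal P(x^*)=0$, the equations (3) also hold for $\tilde\psi$ and $\tilde Q$. Summing the second equation gives

$$\sum_{t=0}^k\tilde\psi^l(t)=\sum_{t=0}^kW_i^{k-t}\tilde Q^l(t)+\sum_{t=0}^kW_i^t\big(\tilde\psi^l(0)-\tilde Q^l(0)\big).$$

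The vector in the last parentheses has zero sum, so the last series converges geometrically. Also $\tilde x(0)$ lies in the range of $\hat L$. Hence

$$\tilde x(k+1)=-\hat L\big(y(k)+w(k)\big),\tag{12}$$

where, for $p\in\mathcal V_i$,

$$\begin{aligned}y_p(k)&=\zeta_p+\beta\sum_{t=0}^k(W_i^{k-t})_{pp}\,(\hat Lg(t))_p,\\ w_p(k)&=w_p^0(k)+\beta\sum_{l,u\in\mathcal V_i}(L_i)_{pl}\sum_{t=0}^k\big[(W_i^{k-t})_{pu}-(W_i^{k-t})_{pp}\big]\tilde Q_u^l(t).\end{aligned}$$

Here $\zeta$ is constant and $\|\zeta\|+\|w^0\|_\gamma\le C'Z$.

By Assumption 4, only agents $u$ within distance $r+1$ of $p$ in $\mathcal G_i$ contribute to $w_p$. Parts 2 and 3 of Lemma 8, together with (9), give

$$\|w\|_\gamma+\|\delta x\|_\gamma\le C\sigma(X+E)+C'Z .\tag{13}$$

Insert (13) into Lemma 2 and absorb the term $C\vartheta(\sigma)E$. This yields

$$E\le C\vartheta(\sigma)X+C'Z.\tag{14}$$

By (12) and part 1 of Lemma 8,

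$$\sum_{k=0}^K\tilde x^Tg=-\sum_{k=0}^Ky^T\hat Lg-\sum_{k=0}^K(\hat Lw+\delta x)^Tg\le C'Z^2+C\big(\|w\|_\gamma+\|\delta x\|_\gamma\big)\|g\|_\gamma .$$

Use (9), (13) and (14), and divide by $\ell$:

$$X^2/\kappa\le C\vartheta(\sigma)X^2+C'Z(X+Z).$$

For small $c$, it follows that $X\le C'Z$ for every $K$. The same bound holds for the errors in $\xi$ and $\psi$, by the stability of $M_q$ and part 3 of Lemma 8.

Let $Z(k)$ be the distance of the state at time $k$ from equilibrium. Restarting the argument at time $k$ gives $\sum_{t\ge k}Z(t)^2\le C'Z(k)^2$. Each of these tail sums is thus at most $1-1/C'$ times the previous one, which proves linear convergence. ∎

## V. Examples: Tori

Let $\mathcal G=(\mathbb Z/m\mathbb Z)^d$ with $d\ge2$, so that $n=m^d$ and $\Delta=2d$. Let the coalitions be boxes, meaning products of arcs or full cycles, and consider Algorithm A.

Let $\alpha^*$ be the supremum of the step sizes that give convergence for all such partitions, all admissible special-case games and all initial states. Let $T^*$ be the infimum of those $T$ for which some step size gives $\|\tilde x(k)\|=O(e^{-k/T})$ in all these cases.

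**Theorem 3.** Fix $d\ge2$, $r\ge2$, and $\mu,\ell$ with $\kappa$ sufficiently large. For all sufficiently large $m$:

| Dimension | $\ell\alpha^*$ | $T^*$ |
|---|---|---|
| $d=2$ | between $e^{-C\kappa}$ and $e^{-c\kappa}$ | $\Theta(n^2)$ |
| $d\ge3$ | $\Theta(1/n)$ | $\Theta(n^{1+4/d})$ |

The constants in $\Theta$ may depend on $\kappa$. On each torus, one potential game gives the upper bound on $\alpha^*$ and the lower bound on $T^*$ for all step sizes at once.

**Proof.** *Step 1: the estimator.* Let $1/n\le s\le1$ and $z=1+s/h$. By symmetry, $H_{pq}=H_{qp}$, and this number has one value $H_0$ for $p=q$ and one value $H_1$ for adjacent $p,q$. Put $\omega=1-H_1$. Equation (4) becomes

$$(sI+\mathcal L)H_{\cdot q}=\omega\mathbf 1_{\mathcal N_q}=\omega\big[(2d+s)I-(sI+\mathcal L)\big]\mathbf 1_q .\tag{15}$$

With $G=((sI+\mathcal L)^{-1})_{qq}$, this gives $H_0=\omega((2d+s)G-1)$. Row $q$ of (15) gives $(2d+s)H_0=2dH_1$. Since $G\ge1/(2d+s)$,

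$$\frac1\omega=\frac{(2d+s)^2G-s}{2d}\asymp G .$$

The eigenvalues of $\mathcal L$ are comparable to $\|j\|^2/m^2$, for integer vectors $j\in(-m/2,m/2]^d$. Summing over them gives

$$1/\omega\asymp\log(2/s)\quad(d=2),\qquad 1/\omega\asymp1\quad(d\ge3).\tag{16}$$

*Step 2: safe step sizes.* For $d\ge3$, the hypothesis of Lemma 3 holds with $\alpha=c\mu/(\ell^2n)$. For $d=2$, the nonnegative vector $\chi=\mathbf 1-H_{\cdot q}$ satisfies $(sI+A_q)\chi\ge0$, so $(\Delta+2)\chi_v\ge\chi_w$ for adjacent $v,w$. By (17) in Appendix C, $\vartheta(s/h)\le C\omega$. Hence Lemma 3 applies with $\alpha\ell=e^{-C\kappa}$.

Boxes have $\lambda\ge4/m^2$, and (7) gives $t_*\le Cnm$. Lemma 3 now gives both upper bounds on $T^*$.

*Step 3: a divergent potential game.* Fix adjacent $q,u$. Among the neighbors of $u$ other than $q$, choose $v$ minimizing $H_{vq}$, and call this value $H_2$. The walk is killed only in $\mathcal N_q$, so $H_0,H_2\le H_1$. Row $u$ of (15), with $sH_1=(2d+s)(H_1-H_0)$, gives

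$$\omega\le(2d+2)\big[(H_1-H_0)+(H_1-H_2)\big].$$

The matrix of the functions $H$ on the agents $q,u,v$ is

$$\mathbf H=\begin{pmatrix}H_0&H_1&H_2\\H_1&H_0&H_1\\H_2&H_1&H_0\end{pmatrix}.$$

Its quadratic form at $(1,-2,1)$ equals $-6(H_1-H_0)-2(H_1-H_2)$. Its least eigenvalue is therefore at most $-\omega/(6d+6)$.

Pair $q,u,v$ with three further distinct neighbors to form three coalitions. Give every agent the cost $\mu x_p^2/2$, and add $\ell(x_q+x_u+x_v)^2/8$ to the costs of $q,u,v$. This is an admissible potential game, with

$$J(z)=2\mu H_0I+\tfrac{\ell}{4}\mathbf H ,$$

and $J(1)$ is positive definite.

Suppose $\kappa\omega\ge72(d+1)$. Then $J(z)$ has an eigenvalue at most $-\mu$. For every $\alpha\ge s/(h\mu)$, the symmetric matrix $(z-1)I+2\alpha J(z)$ thus has a negative eigenvalue. It is positive definite for large real $z$, so it is singular at some $z>1$. Lemma 6 gives divergence.

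By (16), we may take $s=1/n$ for $d\ge3$ and $s=e^{-c\kappa}$ for $d=2$. This proves the upper bounds on $\alpha^*$, after decreasing $c$.

*Step 4: a slow mode.* Let one further coalition be a coordinate hyperplane that avoids the six paired agents, and let the remaining agents be singletons. The hyperplane's Laplacian has a zero-sum eigenvector $\phi$ with eigenvalue $2-2\cos(2\pi/m)$. Extend $\phi$ by zero, and put $\nu=\alpha\mu(2-2\cos(2\pi/m))^2$.

By Step 3, only $\alpha<s/(h\mu)$ needs to be considered. For these steps, $\nu t_*\to0$ uniformly as $m\to\infty$. By (8), $1\le H_0(z)\le2$ on $[1-2\nu,1]$. Hence $z-1+\nu H_0(z)$ has a root $z\in[1-2\nu,1)$. Then

$$\tilde x(k)=z^k\phi,\qquad \xi_p^l(k)-x_l^*=H_{pl}(z)z^k\phi_l$$

is a trajectory, with time constant at least $1/(4\nu)\ge cm^4/s$. This gives both lower bounds on $T^*$. ∎

For $d=2,3,4,5$, the exponents of $n$ in $T^*$ are $2$, $7/3$, $2$ and $9/5$. The third dimension speeds up the transport of resource by a factor $n^{2/3}$, but costs a factor $n$ in the step size.

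## VI. Conclusion

For resource allocation games with interactions of bounded range, the two algorithms of [1] can be tuned independently of the network size, at every condition number, exactly on recurrent families. On transient families, bystanders force a step size of order $1/n$. These results concern bounded degrees and uniform link weights. The lower bounds are limitations of the two algorithms and do not apply to estimators that use routing information. Directed and switching networks are not treated here.

## Appendix

### A. Proof of Lemma 2

Formula (5) also holds for deviations from $x^*$. Fix $p,q$ with $\operatorname{dist}(p,q)\le r$. Let $Y(k)=\gamma^k\tilde x_q(k)$ for $0\le k\le K$, and let $S$ be the unit delay with zero initial value, which is a contraction. Put $X_q=\|Y\|$ and $D_q=\|\delta x_q\|_\gamma$. Then

$$\gamma^k\big(\xi_p^q(k)-x_q(k)\big)=\mathbb E\big[(\gamma^{\tau_{pq}}S^{\tau_{pq}}-I)Y\big](k)+\gamma^k\big(M_q^k(\xi^q(0)-x_q^*\mathbf 1)\big)_p .$$

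By (8), the last sequence has norm at most $C'Z$.

Since $I-S=(I-\gamma S)+\varepsilon S$, we have $\|(I-S)Y\|\le Z+2D_q+\varepsilon X_q$. Also

$$\|(I-S^t)Y\|\le\min\{2X_q,\ t\|(I-S)Y\|\},\qquad t\varepsilon\le\gamma^t-1 .$$

Therefore

$$\|(\gamma^tS^t-I)Y\|\le2(\gamma^t-1)X_q+2\min\{1,\sigma t\}\big(X_q+D_q/\sigma\big)+tZ .$$

Average over $t=\tau_{pq}$, using Minkowski's inequality and (8). Then sum the squares over all pairs $(p,q)$. Each $q$ occurs in at most $(\Delta+1)^r$ pairs, which proves the lemma. ∎

### B. Proof of Lemma 3

Put $\sigma=\alpha\ell$ and $\gamma=1+\varepsilon$, and note that $\sigma\le\vartheta(\sigma)$. In the special case, (1) and (2) give $\delta x=-\alpha\hat L^2g$. By (9), $\|\delta x\|_\gamma\le C\sigma(X+E)$. For small $c$, Lemma 2 therefore yields

$$E\le C(\vartheta(\sigma)+\varepsilon t_*)X+C'Z .$$

Let $V=\|\hat L^+\tilde x\|^2$, where $\hat L^+$ is the pseudoinverse. Since $\tilde x$ lies in the range of $\hat L$,

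$$V(k+1)=V(k)-2\alpha\tilde x^Tg+\alpha^2\|\hat Lg\|^2,\qquad V\le\lambda^{-2}\|\tilde x\|^2 .$$

Summation by parts gives

$$\sum_{k=0}^K\gamma^{2k}\big(V(k)-V(k+1)\big)\le V(0)+2\varepsilon\lambda^{-2}X^2\le V(0)+\alpha\mu X^2 .$$

Combining this with (9),

$$\alpha\mu X^2\le V(0)+C\sigma XE+C\sigma^2(X+E)^2 .$$

Divide by $\sigma$ and insert the bound on $E$:

$$X^2/\kappa\le C(\vartheta(\sigma)+\varepsilon t_*)X^2+C'Z(X+Z).$$

For small $c$, the first term on the right is at most $X^2/(2\kappa)$. Hence $X\le C'Z$ for every $K$. ∎

### C. Proof of Lemma 4

For integers $t\ge0$, Bernoulli's inequality gives

$$\min\{1,\sigma t\}\le2\big(1-(1+\sigma)^{-t}\big).\tag{17}$$

By (4), $H=H_{\cdot q}(1+\sigma)$ minimizes

$$(\mathbf 1-\phi)^TA_q(\mathbf 1-\phi)+h\sigma\|\phi\|^2 .$$

Test this functional with a minimizer $\phi$ for $\operatorname{cap}_m(\mathcal G,q)$, truncated to $[0,1]$. Since $\phi_q=1$, we have $\sum_{u\in\mathcal N_q}(1-\phi_u)^2\le\mathcal D(\phi)$. Thus

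$$(\mathbf 1-H)^TA_q(\mathbf 1-H)\le2\operatorname{cap}_m(\mathcal G,q)+h\sigma m .$$

Now apply (6) to $\mathbf 1-H$, and use (17). ∎

### D. Proof of Lemma 5

By transience, there is $c_0>0$ such that, for every $m$, some $\mathcal G'\in\mathfrak F$ and some vertex $o$ satisfy $\operatorname{cap}_m(\mathcal G',o)\ge c_0$. This graph has more than $m$ vertices, since otherwise the constant function would have admissible support and zero energy.

We spread a mass $m$ from $o$ as a divisible sandpile [12]. On $\mathcal G'$, minimize

$$\tfrac12\mathcal D(u)+\mathbf 1^Tu-mu_o\qquad\text{over }u\ge0 .$$

A minimizer exists, because $\mathcal D$ controls the oscillation of $u$ and there are more than $m$ vertices. Put $\nu=m\mathbf 1_o-\mathcal Lu$ and $U=\{u>0\}$.

The optimality conditions say that $\nu\le1$, with equality on $U$. Off $U$ we have $\nu\ge m\mathbf 1_o\ge0$. Since $m\ge2$ and $\mathbf 1^T\nu=m$, it follows that $o\in U$ and $|U|\le m$. At a maximum of $u$ on a component of $U$, we have $\mathcal Lu\ge0$ and $\nu=1$, so that vertex is $o$. Hence $U$ is connected. Moreover,

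$$c_0u_o^2\le\mathcal D(u)=mu_o-\nu^Tu\le mu_o,\qquad\text{so}\qquad\mathcal D(u)\le m^2/c_0 .$$

Let $\mathcal G\in\mathfrak F$ be induced by $U$ and its neighbors. It contains the support of $\nu$, so it has between $m$ and $(\Delta+1)m$ vertices. It also contains every edge across which $u$ varies. The identity $\nu=m\mathbf 1_o-\mathcal Lu$ and the bound on $\mathcal D(u)$ therefore hold in $\mathcal G$, where we work from now on.

For any $\phi$, put $\chi_v=|\phi_v-\phi_o|$. Then

$$\sum_{v\in U}\chi_v\le\nu^T\chi=-u^T\mathcal L\chi\le mc_0^{-1/2}\,\mathcal D(\phi)^{1/2}.$$

Every other vertex has a neighbor in $U$, and $\chi$ changes by at most $\mathcal D(\phi)^{1/2}$ along an edge. Hence $\sum_v\chi_v\le Cm\,\mathcal D(\phi)^{1/2}$.

For $q$ within distance $r+2$ of $o$, inequality (6) now gives

$$|\mathbf 1^T\phi|\le n|\phi_o|+\sum_v\chi_v\le Cm\,(\phi^TA_q\phi)^{1/2}.$$

Taking $\phi=A_q^{-1}\mathbf 1$ yields $\mathbf 1^TA_q^{-1}\mathbf 1\le Cm^2$. The lemma follows from (7). ∎

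### E. Proofs of Lemmas 6 and 7

*Lemma 6.* Suppose that all trajectories are bounded. For $|z|>1$, the transform $\hat y(z)=\sum_{k\ge0}(y(k)-y(0))z^{-k}$ then satisfies

$$\big[(z-1)I+2\alpha J(z)\big]\hat y(z)=-\frac{2\alpha z}{z-1}\,J(1)y(0).$$

As $y(0)$ varies, the right-hand sides span the whole space. The matrix in brackets is thus invertible for all $|z|>1$, a contradiction. ∎

*Lemma 7.* For $y=(\tilde x_a,\tilde x_b)$,

$$J=\begin{pmatrix}\mu(H_{aa}+H_{a'a'})&\theta H_{ab}\\-\theta H_{ba}&\mu(H_{bb}+H_{b'b'})\end{pmatrix},$$

and $J(1)$ is invertible. Write $z=1+2\alpha\theta\zeta$ with $\operatorname{Re}\zeta>0$. Then $|z|>1$ and $|H_{pq}(z)|\le1$. The determinant in Lemma 6, divided by $(2\alpha\theta)^2$, is

$$\Phi(\zeta)=(\zeta+u_1)(\zeta+u_2)+\mathbb Ez^{-\tau},\qquad |u_1|,|u_2|\le2\mu/\theta\le\rho/50 .$$

For $\operatorname{Re}z\ge1$, Taylor's formula gives $|z^{-t}-1+t(z-1)|\le t^2|z-1|^2$. Hence

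$$\big|\Phi(\zeta)-(\zeta^2-\rho\zeta+1)\big|\le\frac{\rho|\zeta|}{25}+\frac{\rho^2}{2500}+\Gamma\rho^2|\zeta|^2 .\tag{18}$$

The quadratic has the root $\zeta_0=\rho/2+\mathrm i\sqrt{1-\rho^2/4}$, and $\rho\le\Gamma\rho\le1/20$. The disc $|\zeta-\zeta_0|\le\rho/4$ lies in the open right half-plane. On its boundary, the quadratic has modulus at least $\rho/4$, while the right side of (18) is below $\rho/8$. By Rouché's theorem, $\Phi$ has a zero in the disc, and Lemma 6 applies. ∎

### F. Proof of Lemma 8

*Part 1.* Let $Y(-1)=\zeta\mathbf 1$ and $Y(k)=WY(k-1)+b(k)\mathbf 1_p$, so that $y(k)=Y_p(k)$. Then

$$\|Y(k-1)\|^2\ge\|Y(k)-b(k)\mathbf 1_p\|^2\ge\|Y(k)\|^2-2b(k)y(k).$$

Summing over $k$ proves the claim.

*Part 3.* Let $|z|=1$ and $\sigma=|z-1|>0$. For each eigenvalue $\nu\in[0,1]$ of $W$, we have $1-\nu\le|z-\nu|$. Hence

$$\sigma\le2|z-\nu|,\qquad 1+\sigma-\nu\le3|z-\nu| .\tag{19}$$

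The first inequality proves part 3.

*Part 2.* Put $G(z)=(zI-W)^{-1}$. Let $T$ be the hitting time of $p$ for the Markov chain with matrix $W$, and put $\phi_u(z)=\mathbb E_uz^{-T}$. Then $G_{pu}=G_{up}=\phi_uG_{pp}$. The convolution kernel is summable, so its norm is the supremum of $|G_{pp}(z)(1-\phi_u(z))|$ over $|z|=1$, $z\ne1$.

By the spectral theorem and (19), $|G_{pp}(z)|\le3G_{pp}(1+\sigma)$. By (17) and $|1-z^{-t}|\le2\min\{1,\sigma t\}$,

$$|1-\phi_u(z)|\le4\big(1-\phi_u(1+\sigma)\big).$$

It remains to work at the real point $1+\sigma$. There, the equations $((1+\sigma)I-W)G=I$ give

$$\frac1{G_{pp}}=\sigma+\frac1h\sum_{v\sim p}(1-\phi_v),\qquad 1-\phi_v\ge\sum_wW_{vw}(1-\phi_w)\quad(v\ne p),$$

where adjacency is taken in $\mathcal G_i$. The first relation gives $G_{pp}(1-\phi_v)\le h$ at the neighbors of $p$. By the second, this bound grows by at most a factor $h$ along each further edge. Thus $G_{pp}(1-\phi_u)\le h^{r+1}$, and the norm is at most $12h^{r+1}$. ∎

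## References

[1] J. Zhou, G. Wen, Y. Lv, T. Yang, and G. Chen, "DRAG: Distributed resource allocation games over multiple interacting coalitions," arXiv:2210.02919, 2022.

[2] L. Xiao and S. Boyd, "Optimal scaling of a gradient method for distributed resource allocation," *J. Optim. Theory Appl.*, vol. 129, 2006.

[3] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] Y. Pang and G. Hu, "Distributed Nash equilibrium seeking in N-cluster games with fully uncoordinated constant step-sizes," arXiv:2012.11347, 2020.

[5] D. Gadjov and L. Pavel, "A passivity-based approach to Nash equilibrium seeking over networks," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[6] F. Salehisadaghiani and L. Pavel, "A distributed Nash equilibrium seeking in networked graphical games," arXiv:1703.09765, 2017.

[7] M. Bianchi and S. Grammatico, "The END: Estimation Network Design for efficient distributed equilibrium seeking," arXiv:2208.11377, 2022.

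[8] E. Tegling, R. H. Middleton, and M. M. Seron, "Scalability and fragility in bounded-degree consensus networks," arXiv:1907.02717, 2019.

[9] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[10] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[11] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[12] L. Levine and Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Anal.*, vol. 30, 2009.

[13] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. Academic Press, 1975.
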